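# Model Selection in Factor Models with Structural Instabilities and Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng, Liao, and Schorfheide (2016) consistently determine whether a factor model has a break at an unknown date and how many factors each regime contains. Their numbers of factors are fixed. This paper lets them grow in proportion to the sample length $T$. Suppose that the factors are linear processes with more than four moments, that their dependence is bounded by a known constant $\kappa$, and that the errors are small in spectral norm relative to the weakest factor. A thresholding estimator is then consistent if $\kappa$ times the number of factors is below the length of the regime and, for a break that preserves the loading space, below an explicit measure $H^2$ of its size. Both margins must be proportional to $T$. The first bound cannot be relaxed, nor can the second if $\kappa\ge2$, over a class that includes nonstationary factors and errors correlated with the factors. With fixed numbers of factors, the estimator is consistent under a subset of the original assumptions.

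JEL Classification: C13, C33, C52

Keywords: Many Factors, Minimax Bound, Model Selection, Serial Dependence, Structural Break

## 1 Introduction

Factor models are fitted to ever broader panels, and broader panels tend to contain more factors. The number of time periods does not grow with them, and a structural break divides those periods between two regimes. How many factors can a model contain before its pre- and post-break structure can no longer be determined? How does the answer depend on the size of the break and on the persistence of the factors?

Existing theory for unstable factor models does not answer these questions. The main result of Cheng, Liao, and Schorfheide (2016, Theorem 3; henceforth CLS) is the consistent selection of the triplet $\mathcal M_0=(\mathcal B_0,r_a,r_b)$ when the break date is unknown. Here $\mathcal B_0$ indicates a break, and $r_a$ and $r_b$ count the factors before and after it. CLS hold $r_a$ and $r_b$ fixed and leave increasing numbers of factors as an open problem.

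This paper solves that problem and finds the largest admissible numbers of factors, including the constant. Let $T_0$ and $T_1$ be the regime lengths. Suppose that the factors are linear in independent innovations with more than four moments, and that the stacked factors of each regime have covariance matrix at most $\kappa I$, with $\kappa$ known. Suppose also that the spectral norm of the errors is of smaller order than the signal of the weakest factor. Then the proposed estimator is consistent if

$$\kappa r_a<T_0,\qquad \kappa r_b<T_1,\qquad \kappa r_a<H^2, \tag{1.1}$$

each with a margin proportional to $T$. The quantity $H$, defined in (2.3), measures the largest relative change in the volatility of a linear combination of the common components. The third inequality is needed only for a break that changes neither the number of factors nor, detectably, the loading space.

Over this class, no estimator is consistent if one of the first two inequalities is reversed by such a margin. The same holds for the third if $\kappa\ge2$. The least favorable models for the third have nonstationary Gaussian factors and small errors that are correlated with them. I do not claim that it is sharp for $\kappa<2$ or for stationary factors.

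With fixed numbers of factors, the same estimator reaches the conclusion of CLS without the linearity assumption. It does not need their distinct-eigenvalue condition, their rotation condition R\*, or an upper bound on the number of factors. Of their conditions on the errors, it uses only the spectral norm bound.

Two findings drive the results. First, in a stable model, the pair of subsample norms of every normalized combination of factors lies in a disc of radius about $\sqrt{\kappa r_a}$, whatever the form of the dependence. This gives the critical value for detecting a break. Second, when $H^2<\kappa r_a$ and $\kappa\ge2$, a mixture of stable models and a mixture of unstable models can generate exactly the same distribution of the data.

The work is related to three literatures. The first studies breaks in factor models. Chen, Dolado, and Gonzalo (2014) and Han and Inoue (2015) look for breaks in the second moments of full-sample principal components, an idea that is also used here. Later contributions include Baltagi, Kao, and Wang (2017), Barigozzi, Cho, and Fryzlewicz (2018), Duan, Bai, and Han (2023, 2025), and Gurdogan and Menz (2026). Jia, Hu, and Gao (2026) obtain initial factor counts from the two ends of the sample. These papers go beyond CLS in dating breaks and in handling several of them. To my knowledge, none allows the number of factors to be proportional to $T$.

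The second literature studies stable models. Li, Li, and Shi (2017) allow a slowly increasing number of factors. Selecting a rank by thresholding singular values is established practice; see Bunea, She, and Wegkamp (2011) and Bai and Ng (2019).

The third studies covariance changes in observed, independent vectors. Moen (2024) obtains detection rates up to constants. Dharmawansa, Johnstone, and Onatski (2014), Wang and Yao (2017), and Johnstone and Onatski (2020) analyze the phase transition of the spiked Fisher matrix. Section 5.3 explains why (1.1) is not that transition with a deflated sample size. The main outside tool in the proofs is the matrix concentration theory of Bandeira, Boedihardjo, and van Handel (2023) and Brailovskaya and van Handel (2024).

Section 2 sets out the model, Section 3 defines the estimator, and Section 4 discusses tuning. Section 5 states the results and Section 6 concludes. The Appendix contains the proofs.

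## 2 A Model with Many Factors and a Structural Break

Limits are taken as $T\to\infty$. The cross-sectional dimension $N$ and the entire data generating process (DGP) may vary with $T$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The $j$-th largest singular value is $\sigma_j(\cdot)$, which is zero when $j$ exceeds the rank. The letters $c$ and $C$ denote positive constants, and "w.p.a.1" means with probability approaching one.

### 2.1 The Data Generating Process

The $T\times N$ data matrix is $X=\chi+e$. If there is a break ($\mathcal B_0=1$) at the unknown date $T_0$, then

$$\chi=\begin{pmatrix}F_a\Lambda'\\ F_b\Psi'\end{pmatrix},\qquad \Lambda\Lambda'\ne\Psi\Psi'. \tag{2.1}$$

Here $F_a$ is $T_0\times r_a$, $F_b$ is $T_1\times r_b$, $T_1=T-T_0$, and $r_a,r_b\ge1$. The loadings are nonrandom and have full column rank. As in CLS, the factors are normalized to have identity second moments, so a change in factor volatility counts as a change in loadings. Assumptions A and L below make this normalization precise.

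A break is of *type 1* if $r_a=r_b$ and of *type 2* otherwise. In a stable DGP ($\mathcal B_0=0$), $\chi=F\Lambda'$. Both regimes are then identified with the whole sample, so that $F_a=F_b=F$, $\Psi=\Lambda$, and $T_0=T_1=T$. Whenever $r_a=r_b$, the common value is written $r$. The strength of the weakest factor is

$$s=\min\{\sigma_{r_a}(\Lambda)^2,\ \sigma_{r_b}(\Psi)^2\}.$$

The strong factors of CLS have $s$ of order $N$.

### 2.2 Identification and the Size of a Structural Change

A type-2 break is identified by the factor counts. A type-1 break can move the loading space, which is measured by

$$J=\sigma_{r+1}\big((\sqrt{T_0}\,\Lambda,\ \sqrt{T_1}\,\Psi)\big). \tag{2.2}$$

It can also change volatilities within that space, which is measured by

$$H=\max_{w\in\operatorname{col}(\Lambda),\ \|w\|=1}\ \frac{\sqrt{T_0T_1}\,\big|\|\Lambda'w\|-\|\Psi'w\|\big|}{\big(T_0\|\Lambda'w\|^2+T_1\|\Psi'w\|^2\big)^{1/2}}. \tag{2.3}$$

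These are quantitative counterparts of the two parts of Assumption ID in CLS. One always has $H\le\sqrt T$. If the standard deviation of one factor doubles in the middle of the sample, then $J=0$ and $H^2=T/10$.

## 3 Shrinkage Estimation

The estimator uses a threshold $\alpha>0$, a dependence bound $\kappa\ge1$, a slack $\delta>0$, and integer trimming lengths $h_a$ and $h_b$.

### 3.1 The Numbers of Factors

For any matrix $Y$, the minimizer of $\frac12\|Y-M\|_F^2+\alpha\sum_j\sigma_j(M)$ has rank $\#\{j:\sigma_j(Y)>\alpha\}$. This shrinkage rule is applied to windows whose length grows with the candidate number of factors. Let

$$n_a(j)=\min\{T,\ h_a+\lceil\kappa j\rceil\},\qquad n_b(j)=\min\{T,\ h_b+\lceil\kappa j\rceil\}.$$

Let $X_{a,j}$ contain the first $n_a(j)$ rows of $X$, and $X_{b,j}$ the last $n_b(j)$ rows. Define

$$\begin{aligned}
\widehat r_a&=\min\{j\ge1:\sigma_j(X_{a,j})\le\alpha\}-1,\\
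\widehat r_b&=\min\{j\ge1:\sigma_j(X_{b,j})\le\alpha\}-1,\\
\widehat r&=\#\{j:\sigma_j(X)>\alpha\}.
\end{aligned} \tag{3.1}$$

### 3.2 Model Selection with Unknown Break Date

Split a nonzero $f\in\mathbb R^T$ into its first $t$ entries $f_{\le t}$ and the remainder $f_{>t}$. Put

$$D_t(f)=\frac{\big|\sqrt{T-t}\,\|f_{\le t}\|-\sqrt t\,\|f_{>t}\|\big|}{\|f\|}.$$

Let $\widehat S$ be the span of the first $\widehat r$ left singular vectors of $X$. Let $\mathcal T(j)=\{t:n_a(j)\le t\le T-n_b(j)\}$ be the set of candidate dates.

Set $\widehat{\mathcal B}=1$ if the three counts in (3.1) are not all equal, or if

$$D_t(f)>\sqrt{\kappa\widehat r}+\delta+\frac{\sqrt T\,\alpha}{\sigma_{\widehat r}(X)}\quad\text{for some } t\in\mathcal T(\widehat r)\text{ and some nonzero } f\in\widehat S. \tag{3.2}$$

Otherwise set $\widehat{\mathcal B}=0$. The selected model is $\widehat{\mathcal M}=(\widehat{\mathcal B},\widehat r_a,\widehat r_b)$.

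## 4 Practical Guidance

**Computation.** Let $U$ be an orthonormal basis of $\widehat S$. The maximum of $D_t$ on $\widehat S$ is the larger value of $|\sqrt{(T-t)x}-\sqrt{t(1-x)}|$ at the two extreme eigenvalues $x$ of $U_{\le t}'U_{\le t}$. Thus (3.2) is a two-sided largest-root test at each date.

**The threshold.** Assumption C(vi) of CLS gives $\|e\|^2=O_p(N+T)$. One can then take $\alpha^2=(N+T)g$, with $g\to\infty$ slowly. The theory requires $\alpha^2=o(Ts)$, so factors may be weak. If $N$ and $T$ are of the same order, $s/g\to\infty$ suffices. If $r$ factors share a bounded variance per series, so that $s$ is of order $N/r$, the requirement becomes $r=o(\min\{N,T\}/g)$.

**The dependence bound.** For stationary factors, $\kappa$ should bound the largest eigenvalue of the spectral density, scaled to equal $I$ for white noise. Independent AR(1) factors with coefficients at most $\rho$ in absolute value allow $\kappa=(1+\rho)/(1-\rho)$. The persistence $\rho=0.5$ in the simulations of CLS gives $\kappa=3$. For the example in Section 2.2, (1.1) then reads $r<T/30$.

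## 5 Asymptotic Theory

Section 5.1 proves consistency under a high-level condition on the factors and recovers the result of CLS. Section 5.2 verifies that condition when the numbers of factors are proportional to $T$. Section 5.3 gives the converse.

### 5.1 Consistent Model Selection

Define $F_{a,j}$ and $F_{b,j}$ from $F_a$ and $F_b$ in the same way as $X_{a,j}$ and $X_{b,j}$.

**Assumption A.** (i) W.p.a.1, $\sigma_j(F_{a,j})\ge\sqrt{n_a(j)}-\sqrt{\kappa j}-\delta$ for all $j\le r_a$, and likewise in regime $b$.

(ii) If $\mathcal B_0=0$, then w.p.a.1, for all $t\in\mathcal T(r)$ and all unit vectors $w$,

$$\big(\|F_{\le t}w\|-\sqrt t\big)^2+\big(\|F_{>t}w\|-\sqrt{T-t}\big)^2\le(\sqrt{\kappa r}+\delta)^2.$$

(iii) For any nonrandom sequences of unit vectors $w_a$ and $w_b$, $\|F_aw_a\|=\sqrt{T_0}+O_p(\delta)$ and $\|F_bw_b\|=\sqrt{T_1}+O_p(\delta)$. □

**Assumption B.** $h_a+\lceil\kappa(r_a+1)\rceil\le T_0$ and $h_b+\lceil\kappa(r_b+1)\rceil\le T_1$. □

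**Assumption C.** $\|e\|\le\alpha$ w.p.a.1. □

**Assumption T.** The constant $\kappa$ is fixed, $\min\{h_a,h_b\}\ge cT$, $\delta=o(\sqrt T)$, and $\alpha^2=o(Ts)$. □

**Assumption ID.** Along DGPs with a type-1 break,

$$\max\left\{\frac J\alpha,\ \frac{H-\sqrt{\kappa r}}{\delta+\alpha/\sqrt s}\right\}\to\infty.\qquad\square$$

**Theorem 1.** *Under Assumptions* A, B, C, T, *and* ID, $\Pr(\widehat{\mathcal M}=\mathcal M_0)\to1$.

In the setting of CLS, $r_a$ and $r_b$ are fixed, $N\to\infty$, and the break fraction lies in $[\underline\pi,\overline\pi]\subset(0,1)$. In line with their normalization, stability means that neither the loadings nor the second moments of the factors change.

**Corollary 1.** *In that setting, suppose that Assumptions* A\*, B(i), *and* C(vi) *of CLS hold, and that their Assumption* ID *holds if the break is of type 1. Take any fixed $\kappa\ge1$ and*

$$\alpha^2=(N+T)\log\min\{N,T\},\qquad \delta=\sqrt T/\log T,$$

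$$h_a=\lfloor\underline\pi T\rfloor-\lceil\sqrt T\rceil,\qquad h_b=T-\lfloor\overline\pi T\rfloor-\lceil\sqrt T\rceil.$$

*Then $\Pr(\widehat{\mathcal M}=\mathcal M_0)\to1$.*

Compared with Theorem 3 of CLS, Corollary 1 drops their Assumptions B(ii), D, and R\*, and parts (i)–(v) of C\*. It also does not require knowing which regime has more factors.

### 5.2 Numbers of Factors Proportional to the Sample Size

**Assumption L.** Each of $F_a$ and $F_b$ can be written as a mean-square convergent sum $\sum_i\xi_iA_i$ with nonrandom matrices $A_i$, and the following hold.

(i) The $\xi_i$ are independent, with mean zero, variance one, and $\mathbb E|\xi_i|^q\le C$ for a fixed $q>4$.

(ii) The covariance matrix of the vectorized sum is at most $\kappa I$.

(iii) The rows $F_t'$ satisfy $\max_t\|\mathbb EF_tF_t'-I\|=o(1/\log T)$. □

The factors may have different dynamics, may lead and lag one another, and may have time-varying laws of motion. Dependence between the two regimes is unrestricted.

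**Theorem 2.** *Fix $\varepsilon>0$ and $\kappa\ge1$, and take $h_a=h_b=\lfloor\varepsilon T/2\rfloor$ and $\delta=\sqrt T/\log T$. Suppose that Assumptions* L *and* C *hold, that $\alpha^2=o(Ts)$, and that*

$$\kappa r_a\le T_0-\varepsilon T,\qquad \kappa r_b\le T_1-\varepsilon T. \tag{5.1}$$

*If the break is of type 1, suppose also that $J/\alpha\to\infty$ or*

$$\kappa r\le H^2-\varepsilon T. \tag{5.2}$$

*Then $\Pr(\widehat{\mathcal M}=\mathcal M_0)\to1$.*

### 5.3 Sharpness

**Theorem 3.** *Let $T_0/T\to\pi_0\in(0,1)$, $\kappa r/T\to\gamma>0$, and $N\ge r$. Let $s_0$ be any positive sequence. Consider DGPs such that*

- *the factors are Gaussian and satisfy Assumption* L;
- *all squared singular values of the loadings lie in $[cs_0,Cs_0]$;*
- *$\|e\|^2\le Cs_0\log T$ w.p.a.1.*

*For suitable constants $c$ and $C$, the following hold for every estimator $(\widetilde{\mathcal B},\widetilde r_a,\widetilde r_b)$.*

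(a) *Let $\kappa\ge1$ and $\gamma>\pi_0$. There is a sequence of such DGPs, with a break at $T_0$, $r_a\in\{r-1,r\}$, and $r_b=1$, along which $\liminf\Pr(\widetilde r_a\ne r_a)>0$.*

(b) *Let $\kappa\ge2$ and $0<\eta<\gamma<\min\{\pi_0,1-\pi_0\}$. There is a sequence of such DGPs with $r$ factors, each either stable or with a type-1 break at $T_0$ having $J=0$ and $H^2=\eta T$, along which $\liminf\Pr(\widetilde{\mathcal B}\ne\mathcal B_0)\ge1/2$.*

Reversing time gives the counterpart of (a) for $r_b$. With $s_0=N$ and $\alpha^2=(N+T)(\log T)^2$, these DGPs have strong factors and satisfy Assumption C and $\alpha^2=o(Ts)$. Hence the constants in (5.1), and for $\kappa\ge2$ the constant in (5.2), are the best possible. This remains true if the only possible break date is known. In part (b), the errors have norm $O_p(\sqrt{s_0\log T})$, whereas the break changes the common component by order $\sqrt{s_0T}$.

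For comparison, take independent observations and multiply the pre-break variance in one direction by $\ell$. The Fisher-matrix transition in Wang and Yao (2017) can be rewritten as

$$r=\frac{T_0T_1(\ell-1)^2}{T_0\ell^2+T_1}.$$

For $\ell$ near one, the right-hand side is about $4H^2$. Replacing each sample length by an "effective" length $T_0/\kappa$ or $T_1/\kappa$ would therefore overstate the admissible number of factors about fourfold.

## 6 Conclusion

The occurrence of a break and the numbers of pre- and post-break factors can be determined at an unknown break date even when those numbers are proportional to the sample length. Under the conditions of Theorem 2, the admissible region is (1.1), and its constants are exact for $\kappa\ge2$. The exact boundary for type-1 breaks under weaker or stationary dependence, a data-driven choice of $\kappa$, and finite-sample performance are not studied here.

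## References

Bai, J., and S. Ng (2019): "Rank Regularized Estimation of Approximate Factor Models," *Journal of Econometrics*, 212.

Baltagi, B. H., C. Kao, and F. Wang (2017): "Identification and Estimation of a Large Factor Model with Structural Instability," *Journal of Econometrics*, 197.

Bandeira, A. S., M. T. Boedihardjo, and R. van Handel (2023): "Matrix Concentration Inequalities and Free Probability," *Inventiones Mathematicae*, 234.

Barigozzi, M., H. Cho, and P. Fryzlewicz (2018): "Simultaneous Multiple Change-Point and Factor Analysis for High-Dimensional Time Series," *Journal of Econometrics*, 206.

Brailovskaya, T., and R. van Handel (2024): "Universality and Sharp Matrix Concentration Inequalities," *Geometric and Functional Analysis*, 34.

Bunea, F., Y. She, and M. H. Wegkamp (2011): "Optimal Selection of Reduced Rank Estimators of High-Dimensional Matrices," *Annals of Statistics*, 39.

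Chen, L., J. J. Dolado, and J. Gonzalo (2014): "Detecting Big Structural Breaks in Large Factor Models," *Journal of Econometrics*, 180.

Cheng, X., Z. Liao, and F. Schorfheide (2016): "Shrinkage Estimation of High-Dimensional Factor Models with Structural Instabilities," *Review of Economic Studies*, 83. Numbering follows the November 2015 version.

Davidson, K. R., and S. J. Szarek (2001): "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dharmawansa, P., I. M. Johnstone, and A. Onatski (2014): "Local Asymptotic Normality of the Spectrum of High-Dimensional Spiked F-Ratios," arXiv:1411.3875.

Duan, J., J. Bai, and X. Han (2023): "Quasi-Maximum Likelihood Estimation of Break Point in High-Dimensional Factor Models," *Journal of Econometrics*, 233.

——— (2025): "Taxonomy and Estimation of Multiple Breakpoints in High-Dimensional Factor Models," arXiv:2503.06645.

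Gurdogan, H., and G. Menz (2026): "A Sharp Signal-to-Noise Threshold for Quasi-Maximum Likelihood Breakpoint Estimation," arXiv:2609.12271.

Haagerup, U., and G. Pisier (1993): "Bounded Linear Operators between C\*-Algebras," *Duke Mathematical Journal*, 71.

Haagerup, U., and S. Thorbjørnsen (2005): "A New Application of Random Matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ Is Not a Group," *Annals of Mathematics*, 162.

Han, X., and A. Inoue (2015): "Tests for Parameter Instability in Dynamic Factor Models," *Econometric Theory*, 31.

Jia, L., S. Hu, and Z. Gao (2026): "Structural Change Detection in High-Dimensional Transformed Factor Models via Canonical Correlation Analysis," arXiv:2606.01553.

Johnstone, I. M., and A. Onatski (2020): "Testing in High-Dimensional Spiked Models," *Annals of Statistics*, 48.

Li, H., Q. Li, and Y. Shi (2017): "Determining the Number of Factors When the Number of Factors Can Increase with Sample Size," *Journal of Econometrics*, 197.

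Moen, P. A. J. (2024): "Minimax Rates in Variance and Covariance Changepoint Testing," arXiv:2405.07757.

Muirhead, R. J. (1982): *Aspects of Multivariate Statistical Theory*. Wiley.

Wachter, K. W. (1980): "The Limiting Empirical Measure of Multiple Discriminant Ratios," *Annals of Statistics*, 8.

Wang, Q., and J. Yao (2017): "Extreme Eigenvalues of Large-Dimensional Spiked Fisher Matrices with Application," *Annals of Statistics*, 45.

# Appendix

## A Auxiliary Results

### A.1 Geometry of the Statistic

For nonzero $p\in\mathbb R^2$, let $d_t(p)=|\sqrt{T-t}\,p_1-\sqrt t\,p_2|/\|p\|$. Then $D_t(f)=d_t(\|f_{\le t}\|,\|f_{>t}\|)$, and the ratio in (2.3) equals $d_{T_0}(\sqrt{T_0}\|\Lambda'w\|,\sqrt{T_1}\|\Psi'w\|)$.

**Lemma 1.** *For nonzero $p,\tilde p\in\mathbb R^2$ and nonzero $f,\tilde f\in\mathbb R^T$:*

(i) $d_t(p)\le\|p-(\sqrt t,\sqrt{T-t})\|$;

(ii) $|d_t(p)-d_t(\tilde p)|\le\sqrt T\,\|p-\tilde p\|/\|p\|$;

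(iii) $|D_t(f)-D_t(\tilde f)|\le\sqrt T\,\|f-\tilde f\|/\|f\|$.

**Proof.** The number $d_t(p)$ is the distance from $(\sqrt t,\sqrt{T-t})$ to the line spanned by $p$, which gives (i). It also equals $\sqrt T$ times the absolute sine of the angle between these two vectors. The function $|\sin|$ is subadditive, and the absolute sine of the angle between $p$ and $\tilde p$ is at most $\|p-\tilde p\|/\|p\|$. This gives (ii). The map $f\mapsto(\|f_{\le t}\|,\|f_{>t}\|)$ preserves norms and does not increase distances, which gives (iii). □

### A.2 A Uniform Bound for Dependent Factors

Let $\ell_1,\ell_2,\dots$ be the creation operators on the full Fock space. They satisfy $\ell_i^*\ell_k=1\{i=k\}I$, and the operators $\ell_i+\ell_i^*$ form a free semicircular family. The next result is the sharp concentration inequality of Brailovskaya and van Handel (2024, Section 2), which builds on Bandeira, Boedihardjo, and van Handel (2023). Their parameter $\sigma_*$ has been replaced by its upper bound $v$.

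**Theorem 4 (Brailovskaya and van Handel).** *Let $Y=Y_0+\sum_i\xi_iY_i$ be a finite sum, where $Y_0,Y_1,\dots$ are nonrandom symmetric $k\times k$ matrices. Let the $\xi_i$ be independent with mean zero and variance one, and let $\|\xi_iY_i\|\le R$ almost surely. Put $\sigma^2=\|\sum_{i\ge1}Y_i^2\|$, and let $v^2$ be the spectral norm of the covariance matrix of the entries of $Y$. Define*

$$Y^{\rm fr}=Y_0\otimes I+\sum_{i\ge1}Y_i\otimes(\ell_i+\ell_i^*).$$

*For every $u\ge0$, with probability at least $1-2ke^{-u}$, each eigenvalue of $Y$ lies within*

$$C\big\{(v\sigma)^{1/2}(\log k)^{3/4}+vu^{1/2}+R^{1/3}\sigma^{2/3}u^{2/3}+Ru\big\}$$

*of the spectrum of $Y^{\rm fr}$. The constant $C$ is universal.*

**Lemma 2.** *Let $F$ have at most $T$ rows and at most $T$ columns and satisfy Assumption* L. *Consider at most $T^3$ matrices $Z$. Each is obtained by selecting a nonrandom set of rows of $F$ and multiplying on the right by a nonrandom matrix with $j$ orthonormal columns, where $j$ may depend on $Z$. Each is divided into one or two row blocks $Z_l$ with $n_l$ rows, where $\sqrt{n_l}\ge\sqrt{\kappa j}+c\sqrt T$. Let $\delta=\sqrt T/\log T$. Then w.p.a.1, for all these $Z$ and all unit vectors $w$,*

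$$\sum_l\big(\|Z_lw\|-\sqrt{n_l}\big)^2\le(\sqrt{\kappa j}+\delta)^2. \tag{A.1}$$

The split into creation and annihilation parts in Step 2 is a standard device (Haagerup and Pisier, 1993). So is the linearization in Step 4 (Haagerup and Thorbjørnsen, 2005).

**Proof.** All constants and orders below are uniform over the matrices $Z$.

*Step 1: truncation.* Write $F=\sum_i\xi_iA_i$ and $a_i=\|A_i\|_F$. Assumption L(ii) says that $\sum_i\langle A_i,M\rangle^2\le\kappa\|M\|_F^2$ for every $M$. Taking adjoints gives

$$\Big\|\sum_i\mu_iA_i\Big\|_F^2\le\kappa\sum_i\mu_i^2.$$

In particular, $a_i^2\le\kappa$. By L(iii), $\sum_ia_i^2\le2T^2$ for large $T$. After discarding a tail with expected squared Frobenius norm at most $1/T$, the sum may be taken to be finite.

Fix $\nu\in(2/q,1/2)$ and put $R=T^\nu$. Let $\bar\xi_i=\xi_i1\{a_i|\xi_i|\le R\}$ and $\mu_i=\mathbb E\bar\xi_i$. The moment bound gives

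$$\Pr(\bar\xi_i\ne\xi_i\text{ for some }i)\le CT^2R^{-q}\to0,$$

$$\sum_i\mu_i^2\le CT^2R^{2-2q}\to0,\qquad 1-CR^{2-q}\le\operatorname{Var}\bar\xi_i\le1.$$

Thus $\sum_i(\bar\xi_i-\mu_i)A_i$ is within $o_p(1)$ of $F$ in Frobenius norm. It satisfies L(ii) and L(iii), and each summand has norm at most $2R$. Replace $F$ by this matrix and absorb the standard deviations into the $A_i$. It now suffices to prove (A.1) with radius

$$\Delta=\sqrt{\kappa j}+\delta/2.$$

By Markov's inequality, $\|F\|\le T^2$ w.p.a.1.

*Step 2: the free model.* Fix $Z$, and let $A_i$ now denote its coefficient matrices. Write $Z^{\rm fr}=K+M$, where $K=\sum_iA_i\otimes\ell_i$ and $M=\sum_iA_i\otimes\ell_i^*$. With $K_l$ denoting the row blocks of $K$,

$$K_l^*K_l=\mathbb E(Z_l'Z_l)\otimes I,\qquad MM^*=\mathbb E(ZZ')\otimes I.$$

For a unit vector $y$, each of the $j$ entries of $Z'y$ has variance at most $\kappa$. Hence $\|M\|\le\sqrt{\kappa j}$. By L(iii), $\|K_l\psi\|=\sqrt{n_l}+o(\delta)$ uniformly over unit vectors $\psi$.

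Define $g(p)=\sum_l(\sqrt{p_l}-\sqrt{n_l})^2$, a convex function on the nonnegative orthant. For large $T$ and every unit $\psi$, the triangle inequality gives

$$g\big((\|Z_l^{\rm fr}\psi\|^2)_l\big)\le(\Delta-\delta/4)^2. \tag{A.2}$$

Also, $\|Z^{\rm fr}\|\le C\sqrt T$.

*Step 3: tangent inequalities.* Let $p^0$ be any point with $g(p^0)=\Delta^2$. The condition on $n_l$ implies $cT\le p^0_l\le CT$. Put

$$\phi=\nabla g(p^0)/\Delta,\qquad z_0=\phi'p^0,\qquad \Gamma=\operatorname{diag}(\phi_lI_{n_l}).$$

Then $|\phi_l|\le(p_l^0)^{-1/2}\le C/\sqrt T$ and $|z_0|\le C\sqrt T$. Convexity gives $g(p)\ge\Delta^2+\Delta(\phi'p-z_0)$ for all $p$. Together with (A.2), this yields

$$z_0I-(Z^{\rm fr})^*(\Gamma\otimes I)Z^{\rm fr}\ \ge\ \frac{\Delta^2-(\Delta-\delta/4)^2}{\Delta}\,I\ \ge\ \frac\delta4\,I. \tag{A.3}$$

*Step 4: transfer to $Z$.* Let $W=T^{1/4}|\Gamma|^{1/2}$, so that $\|W\|\le C$. Let $S$ be the diagonal matrix of signs of $\Gamma$, with zero given the sign $+1$. Consider

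$$Y(z)=\begin{pmatrix}-\sqrt T\,S&WZ\\ Z'W&-zI\end{pmatrix}.$$

The Schur complement of the upper left block is $Z'\Gamma Z-zI$. For $z\ge z_0$, (A.3) and the block inverse formula give

$$\|Y^{\rm fr}(z)^{-1}\|\le T^{-1/2}+\big(1+\|W\|^2\|Z^{\rm fr}\|^2/T\big)\frac4\delta\le\frac C\delta. \tag{A.4}$$

Apply Theorem 4 with $u=20\log T$. Here $k\le2T$, $\sigma\le C\sqrt T$, $v\le C$, and the summands are bounded by $CT^\nu$. The resulting distance is $o(\delta)$ because $\nu<1/2$.

To make this uniform, use a grid of mesh $T^{-2}$ for the at most two distinct entries of $W$ and for $z\in[-T^4,T^4]$. Counting the signs and the choices of $Z$, there are $O(T^{13})$ cases. Each fails with probability $O(T^{-19})$. When $\|F\|\le T^2$, moving to the nearest grid point changes $Y$ and $Y^{\rm fr}$ by $O(1)$ in norm. So w.p.a.1 the spectral inclusion holds with distance $o(\delta)$ for all these parameter values simultaneously.

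By (A.4), $Y(z)$ is then invertible for every $p^0$ and every $z\in[z_0,T^4]$. Since $\|Z'\Gamma Z\|\le T^4$, every eigenvalue of $Z'\Gamma Z$ is below $z_0$.

*Step 5: conclusion.* Let $p=(\|Z_lw\|^2)_l$ for a unit vector $w$. Step 4 shows that

$$\nabla g(p^0)'(p-p^0)<0\quad\text{whenever } g(p^0)=\Delta^2. \tag{A.5}$$

Suppose that $g(p)>\Delta^2$. The segment from $n=(n_l)_l$ to $p$ contains an interior point $p^0$ with $g(p^0)=\Delta^2$. Convexity and $g(n)=0$ give $\nabla g(p^0)'(p^0-n)\ge\Delta^2$. As $p-p^0$ is a positive multiple of $p^0-n$, this contradicts (A.5). □

### A.3 Angles of a Gaussian Matrix

A *frame* is a matrix with orthonormal columns. Let $W_r(m)$ be the $r$-dimensional standard Wishart law with $m$ degrees of freedom. Let $\mathcal W_{r,m}$ be the law of $OS^{1/2}$, where $S\sim W_r(m)$ and $O$ is an independent uniform orthogonal matrix. This law is invariant under left and right rotations. If $B\sim\mathcal W_{r,m}$, then $B'B$ and $BB'$ are both $W_r(m)$.

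Let $G=(G_a',G_b')'$ be an $m\times r$ standard Gaussian matrix whose blocks have $m_a>r$ and $m_b>r$ rows. Its *angles* $\theta_i\in(0,\pi/2)$ are defined by letting $x_i=\cos^2\theta_i$ be the eigenvalues of $(G'G)^{-1}G_a'G_a$. The polar and cosine–sine decompositions, together with rotation invariance, give

$$(G_a'G_a,\ G_b'G_b)\overset d=(B'\cos^2\!\Theta\,B,\ B'\sin^2\!\Theta\,B). \tag{A.6}$$

Here $\Theta=\operatorname{diag}(\theta_i)$, and $B\sim\mathcal W_{r,m}$ is independent of $\Theta$. By left invariance of $B$, the angles may be listed in any order chosen independently of $B$.

**Lemma 3.** *Suppose that $m$ is of order $T$, $m_a/m\to\pi_0$, and $r/m\to\gamma\in(0,\min\{\pi_0,1-\pi_0\})$. Let $\theta_*$ be nonrandom and converge to a point at distance less than $\arcsin\sqrt\gamma$ from $\arccos\sqrt{\pi_0}$. Let $\widetilde\Theta$ contain the angles of the first $r-1$ columns of $G$. Then the angles can be ordered so that, w.p.a.1,*

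$$\|\Theta-\operatorname{diag}(\theta_*,\widetilde\Theta)\|\le C\sqrt{\log T/T}.$$

**Proof.** The joint density of the $x_i$ is proportional to

$$\prod_{i<k}|x_i-x_k|\ \prod_ix_i^{A}(1-x_i)^{A'},$$

where $A=(m_a-r-1)/2$ and $A'=(m_b-r-1)/2$ (Muirhead, 1982, Section 3.3). Both exponents are at least $cT$.

Take two consecutive order statistics. Condition on their midpoint $\mu$ and on all other points. Their gap $y$ has a density proportional to $y(\mu^2-y^2/4)^A$ times a nonincreasing function, on an interval starting at zero. Because $\mu\le1$, the function $(\mu^2-y^2/4)^Ae^{Ay^2/4}$ is nonincreasing there. The gap is therefore stochastically smaller than a variable with density proportional to $ye^{-Ay^2/4}$, so

$$\Pr(\text{gap}>y)\le e^{-Ay^2/4}.$$

A union bound shows that all gaps are at most $C\sqrt{\log T/T}$ w.p.a.1.

The singular values of an $n\times r$ standard Gaussian matrix with $n\ge r$ lie within $\sqrt r+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence the $x_i$ are bounded away from zero and one w.p.a.1, and the gap bound also holds for the angles.

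By Wachter (1980), the empirical distribution of the $x_i$ converges in probability to a law with positive density between the points $(\sqrt{\pi_0(1-\gamma)}\pm\sqrt{\gamma(1-\pi_0)})^2$. The corresponding angles are $\arccos\sqrt{\pi_0}\mp\arcsin\sqrt\gamma$. Thus $\theta_*$ lies between the smallest and largest angle w.p.a.1. Match it with the nearest angle.

The $x_i$ are the eigenvalues of the projection on the first $m_a$ coordinates, compressed to $\operatorname{col}(G)$. By Cauchy's theorem, the entries of $\widetilde\Theta$ interlace those of $\Theta$. Matching the remaining angles in increasing order moves each by at most one gap. □

## B Proofs of the Results in Section 5

**Proof of Theorem 1.** Every subsequence has a further subsequence on which the DGP is of one kind and, for a type-1 break, one specified term in Assumption ID diverges. It suffices to treat these cases. Work on the events in Assumptions A(i), A(ii), and C.

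*Step 1: the factor counts.* For $j\le r_a$,

$$\sqrt{n_a(j)}-\sqrt{\kappa j}\ge\frac{h_a}{2\sqrt T}. \tag{B.1}$$

Assumptions A(i) and T therefore give $\sigma_j(F_{a,j})\ge c\sqrt T$. By Weyl's inequality,

$$\sigma_j(X_{a,j})\ge c\sqrt{Ts}-\alpha>\alpha.$$

By Assumption B, the window for $j=r_a+1$ lies inside regime $a$. Its common component has rank at most $r_a$, so $\sigma_{r_a+1}(X_{a,r_a+1})\le\alpha$. Hence $\widehat r_a=r_a$, and likewise $\widehat r_b=r_b$. This settles a type-2 break.

Adding rows does not decrease singular values. Thus

$$\sigma_{r_a}(F_a)\ge c\sqrt T,\qquad \sigma_{r_b}(F_b)\ge c\sqrt T,\qquad \sigma_{r_a}(X)\ge c\sqrt{Ts}. \tag{B.2}$$

*Step 2: no break.* Here $\chi$ has rank $r$, so $\widehat r=r$. A unit vector $f\in\widehat S$ can be written as $Xw$ with $\|w\|\le1/\sigma_r(X)$. The vector $\tilde f=F\Lambda'w$ satisfies $\|f-\tilde f\|\le\alpha/\sigma_r(X)<1$, so it is nonzero.

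Assumption A(ii), Lemma 1(i), and scale invariance give $D_t(\tilde f)\le\sqrt{\kappa r}+\delta$ for all $t\in\mathcal T(r)$. By Lemma 1(iii), (3.2) fails. Hence $\widehat{\mathcal B}=0$.

*Step 3: a type-1 break with $J/\alpha\to\infty$.* Write

$$\chi=\operatorname{diag}\big(F_a/\sqrt{T_0},\ F_b/\sqrt{T_1}\big)\,(\sqrt{T_0}\,\Lambda,\ \sqrt{T_1}\,\Psi)'.$$

By (B.2), the first matrix has full column rank and smallest singular value at least $c$. So $\sigma_{r+1}(X)\ge cJ-\alpha>\alpha$. Then $\widehat r>r$ and $\widehat{\mathcal B}=1$.

*Step 4: the remaining type-1 case.* If $\widehat r\ne r$, then $\widehat{\mathcal B}=1$. Suppose that $\widehat r=r$. Assumption B gives $T_0\in\mathcal T(r)$.

Let the nonrandom unit vector $w$ attain (2.3), and put $f=\chi w$. By A(iii) and $T_0,T_1\ge cT$, the pair $(\|f_{\le T_0}\|,\|f_{>T_0}\|)$ differs from $(\sqrt{T_0}\|\Lambda'w\|,\sqrt{T_1}\|\Psi'w\|)$ by a relative error $O_p(\delta/\sqrt T)$. Lemma 1(ii) gives $D_{T_0}(f)\ge H-O_p(\delta)$.

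Since $w\in\operatorname{col}(\Lambda)$, (B.2) gives $\|f\|\ge c\sqrt{Ts}$. Let $\widehat f$ be the projection of $Xw$ on $\widehat S$. Then $\|\widehat f-f\|\le\sigma_{r+1}(X)+\|e\|\le2\alpha$. So $\widehat f\neq0$, and Lemma 1(iii) yields

$$D_{T_0}(\widehat f)\ge H-O_p(\delta+\alpha/\sqrt s).$$

By (B.2), the right-hand side of (3.2) is at most $\sqrt{\kappa r}+\delta+C\alpha/\sqrt s$. Assumption ID now gives $\widehat{\mathcal B}=1$ w.p.a.1. □

**Proof of Corollary 1.** In the notation of CLS, normalize the factors by $\Sigma_F^{-1/2}$ and $\Sigma_{\overline F}^{-1/2}$, so that $\Lambda=\Lambda^0\Sigma_F^{1/2}$ and $\Psi=\Psi^0\Sigma_{\overline F}^{1/2}$. Then $s\ge cN$ and $\|\Lambda\|^2+\|\Psi\|^2\le CN$. Assumptions B, C, and T follow directly.

Their Assumption A\* gives $F_{\le t}'F_{\le t}=tI+O_p(\sqrt T)$ uniformly from $\lfloor\underline\pi T\rfloor$ to the break date. The $\lceil\sqrt T\rceil$ observations following $h_a$ have total squared norm $O_p(\sqrt T)$, so the expansion extends down to $h_a$. The same argument applies to $F_{>t}'F_{>t}$ from the break date up to $T-h_b$. In the stable case, apply these expansions at the nominal break date and subtract from the full-sample sum. This gives both expansions on all of $[h_a,T-h_b]$. Every block norm in Assumption A thus equals the square root of the block length plus $O_p(1)$, uniformly over unit vectors. Assumption A follows.

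It remains to verify Assumption ID. The Gram matrix of $(\sqrt{T_0}\Lambda,\sqrt{T_1}\Psi)/\sqrt{NT}$ converges to a matrix congruent to $\Sigma^+_{\Lambda\Psi}$. So their condition ID(i) gives $J\ge c\sqrt{NT}$ and $J/\alpha\to\infty$.

If their ID(i) fails, the Schur complement of $\Sigma_\Lambda$ in $\Sigma^+_{\Lambda\Psi}$ vanishes. With $W$ an orthonormal basis of $\operatorname{col}(\Lambda)$, this means $\Psi'(I-WW')\Psi/N\to0$. The eigenvalues of $W'\Lambda\Lambda'W/N$ and $W'\Psi\Psi'W/N$ then converge to those of $\Sigma_\Lambda\Sigma_F$ and $\Sigma_\Psi\Sigma_{\overline F}$. Their ID(ii) and Weyl's inequality give $\|W'(\Lambda\Lambda'-\Psi\Psi')W\|\ge cN$. Hence $H\ge c\sqrt T$, and Theorem 1 applies. □

**Proof of Theorem 2.** Assumptions B and T hold for large $T$. Under (5.2), $H-\sqrt{\kappa r}\ge\varepsilon\sqrt T/2$, so Assumption ID holds. To verify Assumption A, apply Lemma 2 in each regime to the following matrices:

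- for A(i), the first $j$ columns of $F_{a,j}$ or $F_{b,j}$, as one block;
- for A(ii), the matrix $F$ split at each $t\in\mathcal T(r)$;
- for A(iii), the column $F_aw_a$ or $F_bw_b$, as one block.

The condition on block lengths follows from (B.1). For A(i), note that deleting columns cannot increase the $j$-th singular value. Theorem 1 applies. □

**Proof of Theorem 3.** Fix an $N\times r$ matrix $\Lambda_*$ with $\Lambda_*'\Lambda_*=s_0I$. In this proof $T_0$ and $T_1=T-T_0$ always refer to the given split, even for stable DGPs. Put $m_a=\lfloor T_0/\kappa\rfloor$, $m_b=\lfloor T_1/\kappa\rfloor$, and $m=m_a+m_b$.

Call a $T_0\times m_a$ or $T_1\times m_b$ frame *balanced* if all its squared row norms are within $T^{-1/3}$ of $1/\kappa$. A uniform frame is balanced w.p.a.1. Indeed, each squared row norm is distributed as the share of $m_a$ (or $m_b$) coordinates in the squared norm of a standard Gaussian vector, so chi-square tail bounds and a union bound apply. A matrix with independent columns of the form $\sqrt\kappa\,\Phi g$, with $\Phi$ a fixed balanced frame and $g$ standard Gaussian, satisfies Assumption L. The frame may differ across columns.

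*Part (a).* Set $e=0$. After the break, use one independent Gaussian white-noise factor with the first column of $\Lambda_*$ as its loading. Fix a balanced $T_0\times m_a$ frame $\Phi$ and compare two laws for the pre-break data:

$$P:\ \sqrt\kappa\,\Phi G\Lambda_*',\qquad\qquad Q:\ \sqrt\kappa\,\Phi\widetilde G(\Lambda_*V)'.$$

Here $G$ and $\widetilde G$ are standard Gaussian of sizes $m_a\times r$ and $m_a\times(r-1)$, and $V$ is an independent uniform $r\times(r-1)$ frame. The law $P$ has $r_a=r$, and $Q$ is a mixture of DGPs with $r_a=r-1$.

Both $G$ and $\widetilde GV'$ are invariant under right rotations. Their row Gram matrices are $W_{m_a}(r)$ and $W_{m_a}(r-1)$. The likelihood ratio $dQ/dP$ is therefore proportional to $\det(GG')^{-1/2}$.

Under $P$, this determinant is a product of independent chi-square variables $y_k$ with $k=r-m_a+1,\dots,r$ degrees of freedom. Since $\mathbb Ey_k^{-1}=1/(k-2)$ and $\mathbb Ey_k^{-1/2}\ge k^{-1/2}$,

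$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2\le\prod_{k=r-m_a+1}^r\frac k{k-2}=\frac{r(r-1)}{(r-m_a)(r-m_a-1)}\le C_1.$$

The last bound holds because $m_a/r\to\pi_0/\gamma<1$.

Let $p$ be the larger of the error probabilities of $\widetilde r_a$ under $P$ and $Q$. The Cauchy–Schwarz inequality, applied to the event $\{\widetilde r_a=r-1\}$, gives $(1-p)^2\le C_1p$. Hence $p\ge1/(C_1+2)$. Either $P$ or some component of $Q$ has at least this error probability.

*Part (b).* The proof constructs one random matrix $X$ and represents it in two ways.

*Step 1: the data.* Put

$$\theta_*=\arccos\sqrt{T_0/T}+\arcsin\sqrt\eta.$$

Since $r/m\to\gamma>\eta$, Lemma 3 applies. Take $(\Theta,\widetilde\Theta)$ from that lemma. Independently of this pair and of each other, draw:

- uniform frames $U_a$ and $U_b$ of sizes $T_0\times r$ and $T_1\times r$;
- a uniform $r\times r$ orthogonal matrix $O=(v_0,V)$, with first column $v_0$;
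- $\widetilde B\sim\mathcal W_{r-1,m}$ and $z\sim N(0,I_{r-1})$;
- chi variables $\zeta,\zeta_a,\zeta_b$ with $m-r+1$, $m_a$, and $m_b$ degrees of freedom.

Define $b=\zeta v_0+Vz$ and

$$B=\begin{pmatrix}\zeta&z'\\0&\widetilde B\end{pmatrix}O'=\begin{pmatrix}b'\\ \widetilde BV'\end{pmatrix}.$$

The block decomposition of a Wishart matrix shows that $BB'\sim W_r(m)$. Since $B$ is invariant under right rotations, $B\sim\mathcal W_{r,m}$. Note that $(b,V)$ is independent of $\widetilde B$. The data are

$$X=\sqrt\kappa\begin{pmatrix}U_a\cos\Theta\\ U_b\sin\Theta\end{pmatrix}B\Lambda_*'. \tag{B.3}$$

*Step 2: $X$ is a mixture of stable DGPs.* If the joint law of two matrices is invariant under separate left rotations, it is determined by the joint law of their Gram matrices. By (A.6),

$$X\overset d=\sqrt\kappa\begin{pmatrix}\Phi_aG_a\\ \Phi_bG_b\end{pmatrix}\Lambda_*',$$

where $\Phi_a$ and $\Phi_b$ are uniform frames with $m_a$ and $m_b$ columns, independent of each other and of $G$. Given balanced frames, this is a stable DGP that satisfies Assumption L and has $e=0$.

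*Step 3: unstable factors and loadings.* Put $c_a=\sqrt{\kappa/T_0}\cos\theta_*$ and $c_b=\sqrt{\kappa/T_1}\sin\theta_*$. Define

$$F_a=\sqrt\kappa\,U_a\operatorname{diag}(\zeta_a,\ \cos\widetilde\Theta\,\widetilde B),\qquad \Lambda=\Lambda_*(c_ab,\ V),$$

$$F_b=\sqrt\kappa\,U_b\operatorname{diag}(\zeta_b,\ \sin\widetilde\Theta\,\widetilde B),\qquad \Psi=\Lambda_*(c_bb,\ V).$$

The factors are independent of the loadings. By (A.6) with $r-1$ columns and the invariance argument of Step 2,

$$(F_a,F_b)\overset d=\Big(\sqrt\kappa\,(\Phi_{a1}g_a,\ \Phi_{a2}\widetilde G_a),\ \sqrt\kappa\,(\Phi_{b1}g_b,\ \Phi_{b2}\widetilde G_b)\Big).$$

Here $(\Phi_{a1},\Phi_{a2})$ is a uniform $T_0\times2m_a$ frame split into equal halves. The vector $g_a$ and the $m_a\times(r-1)$ matrix $\widetilde G_a$ are standard Gaussian. Regime $b$ is analogous, and the two frames and the four Gaussian arrays are independent. These frames exist because $\kappa\ge2$.

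Extend the probability space so that this representation holds almost surely, with its ingredients independent of $(b,V)$. Conditionally on $(b,V)$ and on four balanced frames, the factors are Gaussian and satisfy Assumption L.

In the basis $O$, the matrix $(c_ab,V)$ is block triangular, with diagonal blocks $c_a\zeta$ and $I$ and off-diagonal block $c_az$. Both $c_a\zeta$ and $c_a\|z\|$ converge in probability to positive constants. The same holds in regime $b$. The squared singular values of both loading matrices thus lie in $[cs_0,Cs_0]$ w.p.a.1.

Both loading matrices span $\operatorname{col}(\Lambda_*)$, so $J=0$. For $w$ in this space, put $x=(b'\Lambda_*'w)^2$ and $y=\|V'\Lambda_*'w\|^2$. Then

$$\big(T_0\|\Lambda'w\|^2,\ T_1\|\Psi'w\|^2\big)=\kappa x\,(\cos^2\theta_*,\ \sin^2\theta_*)+y\,(T_0,\ T_1).$$

The polar angle of $(\sqrt{T_0}\|\Lambda'w\|,\sqrt{T_1}\|\Psi'w\|)$ therefore lies between $\arccos\sqrt{T_0/T}$ and $\theta_*$. It equals $\theta_*$ at $w=\Lambda_*v_0/\sqrt{s_0}$, where $y=0<x$. Hence $H^2=\eta T$.

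*Step 4: the errors.* Let $\chi$ be the common component (2.1) built from these factors and loadings. With $X$ from (B.3), define $e=X-\chi$. Then

$$e=\sqrt\kappa\begin{pmatrix}U_a\{\cos\Theta-\operatorname{diag}(c_a\zeta_a,\cos\widetilde\Theta)\}\\ U_b\{\sin\Theta-\operatorname{diag}(c_b\zeta_b,\sin\widetilde\Theta)\}\end{pmatrix}B\Lambda_*'.$$

Here $c_a\zeta_a=\cos\theta_*+O_p(T^{-1/2})$ and $c_b\zeta_b=\sin\theta_*+O_p(T^{-1/2})$. Also, $\|B\|\le C\sqrt T$ w.p.a.1. Lemma 3 gives $\|e\|^2\le Cs_0\log T$ w.p.a.1. Conditioning on $(b,V)$ and the four frames thus represents $X$ as a mixture of DGPs with a type-1 break.

*Step 5: conclusion.* Under each mixing distribution, there is a set of components with probability tending to one on which the conditions of the theorem hold uniformly. For the error bound, this follows by applying Markov's inequality to the conditional probability that the bound fails.

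The two mixtures give $X$ the same law. The average error probabilities of $\widetilde{\mathcal B}$ under them therefore sum to one. Some component in one of the two sets has error probability at least $1/2-o(1)$. Choosing such a component for each $T$ completes the proof. □
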